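\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}
\algtext*{EndIf}
\algtext*{EndFor}

\begin{document}

\title{Optimal Planning by Feasible Planning in State-Cost Space: Tight Bounds for Black-Box Meta-Planners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The AO-$x$ meta-algorithm of Hauser and Zhou makes a feasible kinodynamic planner asymptotically optimal, provided that each call removes a fixed fraction of the remaining suboptimality in expectation. This paper gives a meta-algorithm that needs no such condition, and determines the worst-case cost of black-box meta-planning. Suppose that, for a nonincreasing function $t$, the feasible planner succeeds with probability at least $1/2$ within $t(s)$ steps when its cost bound exceeds the optimum by $s$. For every known $t$, we give a formula for the expected number of planner steps needed to improve a first solution to suboptimality $\epsilon$. The upper and lower bounds agree up to a universal constant. When $t$ is a power law, $O(t(\epsilon))$ steps suffice if either $t$ or $\epsilon$ is known. If neither is known, an extra factor $\ln\ln\epsilon^{-1}$ suffices, and it is necessary for almost every exponent. We also prove a polynomial convergence rate with RRT as the subroutine, for Lipschitz systems that have near-optimal solutions of bounded duration and polynomial clearance.
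\end{abstract}

\section{Introduction}

For many dynamical systems, the only practical planners are those that look for a feasible trajectory by simulating random controls. Hauser and Zhou~\cite{HZ} showed how to use such a planner for optimization. Their meta-algorithm AO-$x$ appends the accumulated cost to the state, and repeatedly asks the planner $x$ to beat the best solution found so far. Their main theorem requires $x$ to be \emph{well-behaved}: each call must shrink the expected suboptimality by a factor $1-w$, for a fixed $w>0$. The expected time to reach suboptimality $\epsilon$ is then $O(t(\epsilon)/(w\epsilon))$, where $t(s)$ bounds the time of a call whose cost bound is at least $s$ above the optimum.

Well-behavedness concerns the quality of the returned paths, about which a feasible planner promises nothing. This paper asks what can be guaranteed from running time alone.

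We introduce a scheduled meta-algorithm, SAO-$x$, that chooses both a cost bound and a time limit for each call. Scale costs so that the first solution costs at most 1, and let $t$ be a nonincreasing bound on the median running time. If $t$ is known, SAO-$x$ reaches each suboptimality $\epsilon\le1/2$ after an expected number of planner steps of order at most
\[
\Psi_t(\epsilon)=\inf_{0<g<\epsilon}\Big\{t(\epsilon-g)+\int_g^1 t(\epsilon+s)\frac{ds}{s}\Big\}.
\]
For every $t$ and $\epsilon$, no meta-planner that uses $x$ as a black box can improve on this in the worst case by more than a universal constant.

For a power law $t$ we have $\Psi_t(\epsilon)=\Theta(t(\epsilon))$, so optimization costs no more than a constant times the bound for one feasible call. In that case it is also enough to know $\epsilon$ instead of $t$. With neither known, SAO-$x$ loses a factor $\ln\ln\epsilon^{-1}$, and for almost every exponent this loss cannot be avoided.

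The results are applied to EST and RRT. Under the running-time estimate for EST used in~\cite{HZ}, the bound $O(\epsilon^{-2}\ln\ln\epsilon^{-1})$ becomes $O(\epsilon^{-1}\ln\ln\epsilon^{-1})$, without well-behavedness. For RRT we prove the required estimate. If the system is Lipschitz and has near-optimal solutions of bounded duration whose clearance is proportional to their suboptimality, the resulting bound is $O(\epsilon^{-(3d/2+m+4)})$ iterations, for $d$ state and $m$ control dimensions.

\section{Background and Related Work}

Asymptotically optimal planners such as RRT*~\cite{KF} need a steering function. SST*~\cite{LLB} and AO-$x$~\cite{HZ} use only forward simulation. Kleinbort et al.~\cite{Refined} pointed out that well-behavedness had not been proved for RRT~\cite{LK} or EST~\cite{HKLR}, and that it comes close to assuming asymptotic optimality. They analyzed the single-tree version of AO-RRT directly, for Lipschitz systems. Their failure probability decays exponentially in the number of iterations, with constants whose dependence on $\epsilon$ is not specified. Zhong et al.~\cite{KiTe} extended this analysis to terminal costs. Deshpande and How~\cite{DH} proved finite-sample guarantees for a new deterministic planner on differentially flat systems. Each of these analyses concerns a particular planner. Our main theorem applies to an arbitrary one, and our RRT bound also gives an explicit rate for single-tree AO-RRT.

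The work closest to our meta-algorithm is that of Streeter and Smith~\cite{SS}, who choose cost bounds and time limits for a decision procedure. Their guarantee loses a factor logarithmic in the number of candidate costs. Budgeted exponential search~\cite{IBEX} has a logarithmic overhead as well. In our setting this type of guarantee corresponds to $t(\epsilon/2)\ln\epsilon^{-1}$. Our formula shows that the logarithm is necessary when $t$ is constant, and that it can be removed when $t$ is a power law. Related sums of costs over scales occur in multi-fidelity optimization~\cite{MG}, where adaptation to unknown costs has been achieved up to logarithmic factors~\cite{FGV}.

Several ingredients are borrowed. Restarts with growing time limits are studied by Luby et al.~\cite{LSZ}, and geometric sharing of time among bounded problems by Rintanen~\cite{Rin}. Lemma~\ref{lem:search} is a one-sided version of the random-walk binary search of Feige et al.~\cite{FRPU}. The search for an unknown scale follows Bentley and Yao~\cite{BY}. The new algorithmic component is a schedule that loses only a constant factor in finding the right time limit at each accuracy.

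Our RRT analysis follows a reference trajectory in stages, as in~\cite{Refined}, but replaces the fixed chain of balls by a randomly moving guide. Its first step is a first-order Euler approximation of a nonconvex control system, of the kind proved by Sandberg~\cite{San}.

\section{Theoretical Formulation}

We first fix the model, then build the meta-planner from its subroutines, and finally prove the upper and lower bounds.

\subsection{Terminology}

An optimal planning problem $P$ asks for a trajectory $y:[0,S]\to F$ in a free set $F$ of a state space $X$. It must start at $x_I$, end in a goal set $G$, and obey $y'=D(y,u)$ for an admissible control $u$. Its cost is
\[
C(y)=\int_0^S L(y(s),u(s))\,ds+\Phi(y(S)),
\]
with $L,\Phi\ge0$. Let $C^*$ be the infimum of the costs of solutions.

Following~\cite{HZ}, let $P_c$ be the feasible problem in state-cost space with start $(x_I,0)$, dynamics $\hat D=(D,L)$, and goal $G_c=\{(x,c'):x\in G,\ c'+\Phi(x)\le c\}$. Its solutions correspond to the solutions of $P$ of cost at most $c$.

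Let $A$ be a randomized feasible planner. Let $\tau_c$ be the number of steps it takes to return a solution of $P_c$, with $\tau_c=\infty$ if it never does. Different runs use independent randomness. Nothing is assumed about which solution is returned.

As in~\cite{HZ}, a first solution $y_0$ is obtained by running $A(P_\infty)$. We scale costs so that $C(y_0)\le1$ and start the clock at that point. The best cost found so far is denoted by $\bar c$, and $T(\epsilon)$ is the total number of steps of $A$ taken until $\bar c\le C^*+\epsilon$. The meta-planner's own arithmetic is exact and is not charged.

\begin{defn}
A nonincreasing function $t:(0,\infty)\to\{1,2,\ldots\}$ is a \emph{profile} of $A$ on $P$ if
\[
\Pr[\tau_c\le t(c-C^*)]\ge 1/2\quad\text{for all }c\in(C^*,1).
\]
For $0<g<\epsilon\le1/2$, let
\[
\Psi_t(\epsilon,g)=t(\epsilon-g)+\int_g^1t(\epsilon+s)\frac{ds}{s},
\]
and let $\Psi_t(\epsilon)=\inf_{0<g<\epsilon}\Psi_t(\epsilon,g)$.
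\end{defn}

By Markov's inequality, a nonincreasing bound on expected running time, doubled and rounded up, is a profile.

\begin{defn}
A \emph{black-box meta-planner} may start, pause, resume, and abandon runs of $A(P_c)$ for bounds $c$ of its choice. It may be randomized. It observes only when runs halt and what their solutions cost.
\end{defn}

Part of the overhead $1/(w\epsilon)$ in~\cite{HZ} is slack in the analysis: the geometric decay proved there already bounds the expected number of calls by $O(w^{-1}\ln\epsilon^{-1})$. The dependence on $w$, however, cannot be dropped. Let $C^*=0$ and $C(y_0)=1$. Suppose $A$ returns in one step a solution of cost $(c+1/2)/2$ if $c>1/2$, and of cost $c$ otherwise. Then $t\equiv1$ is a profile and every call of AO-$x$ improves the solution, but the cost converges to $1/2$. A different meta-planner is therefore needed.

\subsection{Searching cost bounds with a fixed time limit}

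The operation Probe$(c,b)$ runs $A(P_c)$ three times, for at most $b$ steps each, and updates $\bar c$. It \emph{succeeds} if $\bar c\le c$ afterwards. If $c<0$, it fails without running $A$.

Fix a profile $t$ for the analysis. Call $c$ \emph{$b$-easy} if $c>C^*$ and $t(c-C^*)\le b$. A bound above an easy bound is easy. Whatever the history, a probe at a $b$-easy bound with limit $b$ fails with probability at most $1/8$.

Algorithm~\ref{alg:search} takes a set $\Sigma$ of fewer than $2^r$ positive \emph{decrements}, and tries to lower $\bar c$ by the largest one it can.

\begin{algorithm}
\caption{Search$(\Sigma,b,r)$}
\label{alg:search}
\begin{algorithmic}[1]
\State List $\Sigma$ as $\sigma_1<\sigma_2<\cdots$. Put $\sigma_0=0$, and $\sigma_a=\infty$ for $a>|\Sigma|$.
\State $c\gets\bar c$, \ $a\gets0$, \ $j\gets r$
\For{$12r$ iterations}
 \If{Probe$(c-\sigma_{a+2^j},b)$ succeeds}
  \State $a\gets a+2^j$, \ $j\gets j+1$
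 \Else
  \State $j\gets\max(j-1,0)$
 \EndIf
\EndFor
\State \Return $a$ and the \emph{floor} $\ell=c-\sigma_{a+1}$
\end{algorithmic}
\end{algorithm}

On return, $\bar c\le c-\sigma_a$, and we say that the search \emph{achieves} $\sigma_1,\ldots,\sigma_a$. The search \emph{errs} if its floor is $b$-easy.

\begin{lemma}
\label{lem:search}
Search uses at most $36rb$ steps. Whatever the history, it errs with probability at most $4^{-r}$.
\end{lemma}

\begin{proof}
The step count is immediate. Let $e$ be the largest index for which $c-\sigma_e$ is easy. If there is no such index, or $e=0$, the search cannot err. Otherwise it errs exactly when $a<e$ throughout.

Consider such an execution. Put $x=\lfloor\log_2(e-a)\rfloor$ and $\phi=3x+|j-x|\ge0$. Initially $x<r$, so $\phi\le3r$. Call a failed probe at an easy bound a \emph{miss}.

If $j>x$, then $a+2^j>e$. The probe must therefore have failed, and $\phi$ drops by 1. If $j\le x$, the bound is easy, and a miss raises $\phi$ by at most 1. A success lowers $x$ by some $\Delta\ge0$. For $j<x$ it changes $\phi$ by at most $-1-2\Delta$. For $j=x$ we have $\Delta\ge1$, and the change is $1-2\Delta\le-1$.

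So every iteration other than a miss lowers $\phi$ by at least 1. If there are $\mu$ misses, then $3r+\mu-(12r-\mu)\ge0$, that is, $\mu\ge4.5r$. The number of misses is stochastically dominated by a binomial variable with parameters $12r$ and $1/8$. Hoeffding's inequality bounds the probability of error by $\exp(-2(3r)^2/(12r))\le4^{-r}$.
\end{proof}

\subsection{Scheduling the time limits}

A generous time limit wastes effort on infeasible bounds. A limit that is too small makes the search converge to the wrong cost. The second mistake can be detected afterwards, because a later solution passes below a floor that was returned earlier.

Algorithm~\ref{alg:sweep} uses this evidence. It has a budget $B=8^I$ and an integer \emph{hint} $h$, a guess that the useful decrements are near $2^{-h}$. \emph{Level} $i\in\{0,\ldots,I\}$ has time limit $b_i=8^{-i}B$, precision $p_i=2^i+2$, and decrements
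\[
\Sigma_i=\{(1+a2^{-p_i})2^{-j}:\ 0\le a<2^{p_i},\ |j-h|\le2^{p_i}\},
\]
where $a$ and $j$ are integers. A \emph{level-$i$ search} is a call of Search$(\Sigma_i,b_i,2p_i+2)$. Level $i$ is \emph{refuted} once $\bar c\le\ell$ for the floor $\ell$ of some level-$i$ search in the current sweep.

\begin{algorithm}
\caption{Sweep$(I,h)$}
\label{alg:sweep}
\begin{algorithmic}[1]
\For{each \emph{tick} $k=1,\ldots,21\cdot2^I$}
 \State Let the \emph{leader} be the largest $\lambda\in\{-1,0,\ldots,I\}$ such that no level $i\le\lambda$ is refuted.
 \For{each level $i$ such that $2^{I-i}$ divides $k$}
  \State Give level $i$ a \emph{turn}: run $2^i$ level-$i$ searches if $i=\lambda$, and one otherwise.
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Assign each tick the \emph{length} $2^{-I}$. Then the sweep has length 21, and the turns of level $i$ are spaced $2^{-i}$ apart. A refuted level stays refuted, so the leader never increases.

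\begin{lemma}
\label{lem:cost}
Sweep uses $O(B)$ steps. The probability that any of its searches errs is less than $1/1000$.
\end{lemma}

\begin{proof}
A level-$i$ search uses $O(4^{-i}B)$ steps, and level $i$ has $21\cdot2^i$ turns. The turns of non-leaders therefore use $O(B)$ steps in total. If level $i$ leads during consecutive ticks of total length $l$, it has at most $2^il+1$ turns as leader, which use $O((l+2^{-i})B)$ steps. These amounts also sum to $O(B)$.

There are at most $21\cdot4^i$ level-$i$ searches. By Lemma~\ref{lem:search}, the probability of an error is at most $21\sum_{i\ge0}4^{\,i-2^{i+1}-6}<1/1000$.
\end{proof}

To measure progress, fix $\epsilon\le1/2$ and an integer $N$ with $2^{-N}<\epsilon$. These are used only in the analysis. Put $c_\circ=C^*+\epsilon-2^{-N}$. The current \emph{rank} is the largest $n\in\{0,\ldots,N\}$ with $\bar c\le c_\circ+2^{-n}$. The rank never decreases, and it equals $N$ exactly when $\bar c\le C^*+\epsilon$. For $0\le n<N$ let
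\[
t_n=t(\epsilon-2^{-N}+2^{-n-2}),
\]
and put $V=V(\epsilon,N)=\sum_{n<N}t_n$. The $t_n$ are nondecreasing, and
\begin{equation}
\label{eq:easy}
c\ge c_\circ+2^{-n-2}\text{ and }b\ge t_n\ \Longrightarrow\ c\text{ is $b$-easy.}
\end{equation}
Write $\Lambda(x)=\log_2(2+|x|)$.

\begin{lemma}
\label{lem:sweep}
Let $0\le n_0\le n_1\le N$. Suppose that $V\le B$, and that $8t_n\Lambda(n-h)^3\le B$ for $n_0\le n<n_1$. If Sweep starts at rank at least $n_0$ and no search errs, then it ends at rank at least $n_1$.
\end{lemma}

\begin{proof}
Suppose that the rank stays in $[n_0,n_1)$. We will show that the ticks have total length at most 20, a contradiction.

For $n$ in this range, let $\iota(n)$ be the largest level $i$ with $b_i\ge t_n$. It exists because $t_n\le B$, and it is nonincreasing in $n$. By maximality and the hypothesis,
\begin{equation}
\label{eq:iota}
b_{\iota(n)}<8t_n,\qquad 2^{\iota(n)}\ge\Lambda(n-h).
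\end{equation}
The rank of a tick is the rank at its start. Let $d_n$ be the total length of the ticks of rank $n$. Let $\lambda(n)$ be the leader at the first tick of rank at least $n$, or $-1$ if there is no such tick. This too is nonincreasing in $n$.

\emph{Step 1: at a tick of rank $n$, the leader is at least $\iota(n)$.}
A refuted level $i$ has a floor $\ell\ge\bar c>c_\circ+2^{-n-1}$ that is not $b_i$-easy. By \eqref{eq:easy}, $b_i<t_n$, so $i>\iota(n)$.

\emph{Step 2: slow levels are refuted.}
Suppose that a search of level $i\ge\iota(n)$ starts at rank $n$ and ends at rank $n'\le n+2^i$. We claim that
\begin{equation}
\label{eq:slow}
i>\iota(n')\quad\text{and}\quad i>\lambda(n'+2).
\end{equation}
Write $p=p_i$. By \eqref{eq:iota}, $|n-h|\le2^{p-2}$, so every $j\in[n,n+p]$ satisfies $|j-h|\le2^p$. Hence $\Sigma_i$ contains all positive multiples of $2^{-n-p}$ up to $2^{-n}$. At the end of the search $\sigma_a\le c-\bar c<2^{-n}$, and so $\sigma_{a+1}\le\sigma_a+2^{-n-p}$. Since $n+p\ge n'+2$,
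\[
\ell\ge\bar c-2^{-n-p}>c_\circ+2^{-n'-2}.
\]
The floor is not $b_i$-easy, so \eqref{eq:easy} gives the first inequality of \eqref{eq:slow}. At any tick of rank at least $n'+2$ we have $\bar c<\ell$, which gives the second.

\emph{Step 3: ranks near a change of leader.}
Let $n\in[n_0,n_1)$ and $i=\max(\iota(n),\lambda(n+2))$. If $d_n>2^{-i}$, then level $i$ has a turn at a tick of rank $n$ other than the last such tick. Its searches in that turn start and end at rank $n$, contradicting \eqref{eq:slow}. Therefore $d_n\le2^{-\lambda(n+2)}$.

Call $n$ \emph{critical} if $\lambda(n+2)<\lambda(n)$. If $n'$ is critical and $n'\ge n+2$, then $\lambda(n'+2)<\lambda(n+2)$. So at most two critical ranks share a value of $\lambda(n+2)$. The ticks of critical rank thus have total length at most $2\sum_{i\ge-1}2^{-i}=8$.

\emph{Step 4: the other ranks.}
Every other tick has its rank in one of the integer intervals
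\[
J_i=\{n:\lambda(n)=\lambda(n+2)=i\},\qquad 0\le i\le I.
\]
The ticks with rank in $J_i$ are consecutive and are led by $i$. If their total length is $l_i$, they contain at least $2^il_i-1$ turns of level $i$.

Consider any of these turns except the last. Each search in it starts at a rank $n$ with $\iota(n)\le i$, by Step 1, and ends at a rank $n'\in J_i$. Since $\lambda(n'+2)=i$, Step 2 forces $n'>n+2^i$. The turn therefore passes more than $4^i$ ranks. By \eqref{eq:iota}, each rank $n$ that it passes has $t_n>8^{-i-1}B$. No rank is passed twice, so
\[
B\ge V\ge\sum_{i=0}^I(2^il_i-2)\,4^i\,8^{-i-1}B
=\frac B8\sum_{i=0}^I(l_i-2^{1-i}).
\]
Thus $\sum_il_i\le12$, and the total length is at most $8+12=20$.
\end{proof}

\subsection{Asymptotically-optimal meta-planning without well-behavedness}

A poor hint may stop a sweep shortly before its target. Algorithm~\ref{alg:locate} corrects the hint by finding the scale on which improvement is still possible.

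\begin{algorithm}
\caption{Locate$(I,h)$}
\label{alg:locate}
\begin{algorithmic}[1]
\For{$k=0,\ldots,3I$}
 \State $W\gets2^{2^k}$, \ $b\gets2^{-k}8^I$
 \State Run the \emph{test} Search$(\{2^{-h-W},2^{-h+W}\},b,k+4)$.
 \If{the test achieves exactly one decrement}
  \State Run Search$(\{2^{-j}:|j-h|\le W\},b,2^k+4)$, and let $a$ be the number of decrements achieved.
  \State \Return $h+W-a$
 \EndIf
\EndFor
\State \Return $h$
\end{algorithmic}
\end{algorithm}

The main algorithm takes a sequence of integer hints. When nothing is known about the problem, they are all set to 0.

\begin{algorithm}
\caption{SAO$(P,A,h_0,h_1,\ldots)$}
\label{alg:sao}
\begin{algorithmic}[1]
\For{each \emph{phase} $I=0,1,2,\ldots$}
 \State Sweep$(I,h_I)$
 \State $h'\gets$ Locate$(I,h_I)$
 \State Sweep$(I,h')$
 \State Probe$(a2^{-I},4^I)$ for $a=1,\ldots,2^I-1$.
\EndFor
\end{algorithmic}
\end{algorithm}

By Lemmas~\ref{lem:search} and~\ref{lem:cost}, phase $I$ uses $O(8^I)$ steps. Whatever the history, the probability that any search in it errs is at most
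\begin{equation}
\label{eq:err}
\frac{2}{1000}+\sum_{k\ge0}4^{-k-4}+4^{-5}<\frac1{16}.
\end{equation}
The last line of the algorithm is ordinary dovetailing. It plays no part in the rates, but it covers planners that have no finite profile.

\begin{theorem}
\label{thm:ao}
If $\Pr[\tau_c<\infty]>0$ for every $c>C^*$, then $\bar c\to C^*$ almost surely under SAO, for any hints.
\end{theorem}

\begin{proof}
Fix a dyadic rational $c\in(C^*,1)$. Every sufficiently late phase $I$ probes $c$, and succeeds with conditional probability at least $\Pr[\tau_c\le4^I]$. This is bounded away from zero for large $I$, so almost surely $\bar c\le c$ eventually. Now intersect over the countably many such $c$.
\end{proof}

\subsection{Convergence rate in planner steps}

We first determine how large a budget makes one phase sufficient.

\begin{lemma}
\label{lem:phase}
There is a universal constant $K_0$ with the following property. If a phase has hint $h$ and budget
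\[
B\ge K_0\big(V+t_{N-1}\Lambda(N-h)\big),
\]
and none of its searches errs, then it ends at rank $N$.
\end{lemma}

\begin{proof}
Choose $K_1\ge1$ with $\Lambda(x)^3\le K_1x$ for all $x\ge1$. Let $K_0=216K_1$ and $M=\Lambda(N-h)\ge1$. We use the facts that $\Lambda$ is subadditive and that $(N-n)t_n\le V$.

\emph{First sweep.}
The ranks $n<N$ with $64M^3t_n\le B$ form an initial segment $[0,N_1)$. For these ranks,
\[
\begin{split}
8t_n\Lambda(n-h)^3&\le32t_n\big(M^3+\Lambda(N-n)^3\big)\\
&\le B/2+32K_1V\le B.
\end{split}
\]
By Lemma~\ref{lem:sweep}, the first sweep ends at rank at least $N_1$. If $N_1=N$ we are done. Otherwise
\begin{equation}
\label{eq:few}
N-N_1\le V/t_{N_1}\le64M^3V/B\le M^3.
\end{equation}

\emph{Locate.}
We may assume that the rank stays in $[N_1,N)$ during Locate. Then no search achieves a decrement of $2^{-N_1}$ or more. Also $\bar c>c_\circ+2^{-N}$. By \eqref{eq:easy}, a search with limit at least $t_{N-1}$ that does not err therefore achieves all of its decrements of size at most $2^{-N-1}$.

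Let $k^*$ be the least $k$ with $2^k\ge4M$. Then $2^{k^*}<8M$, so $k^*\le3I$, and every $k\le k^*$ has limit $b\ge B/(8M)\ge t_{N-1}$. At $k=k^*$,
\[
W\ge2^{4M}\ge2^M+M^3=2+|N-h|+M^3.
\]
By \eqref{eq:few}, this gives $h+W\ge N+1$ and $h-W\le N_1$, so the test would achieve exactly one decrement. Hence Locate returns at some $k\le k^*$.

For that $k$, the outcome of the test shows that $h+W>N_1$ and $h-W\le N$. We claim that $h'=h+W-a$ lies in $[N_1,N]$. If $a=0$, then $h'>N_1$. If $a\ge1$, then $2^{-h'-1}$ was achieved, so $h'\ge N_1$. If $a=2W+1$, then $h'<N$. If $a\le2W$, then $2^{-h'}$ is a listed decrement that was not achieved, so $h'\le N$.

\emph{Second sweep.}
For $N_1\le n<N$ we now have $|n-h'|\le M^3$. Since $\Lambda(M^3)\le3\Lambda(M)$,
\[
8t_n\Lambda(n-h')^3\le216K_1Mt_{N-1}\le B.
\]
By Lemma~\ref{lem:sweep}, the second sweep ends at rank $N$.
\end{proof}

The following theorem is the main result.

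\begin{theorem}
\label{thm:main}
There is a universal constant $K$ such that the following hold whenever $t$ is a profile of $A$ on $P$.
\begin{enumerate}
\item[(a)] If all hints equal $h$, then for all $0<g<\epsilon\le1/2$, SAO satisfies
\[
E[T(\epsilon)]\le K\Big(\Psi_t(\epsilon,g)+t(\epsilon-g)\,\Lambda\big(h-\log_2\tfrac1g\big)\Big).
\]
\item[(b)] There are hints, depending only on $t$, for which SAO satisfies
\[
E[T(\epsilon)]\le K\Psi_t(\epsilon)\quad\text{for all }0<\epsilon\le1/2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Given $\epsilon$ and $g$, put $N=\lceil\log_2(1/g)\rceil$. Every $t_n$ is at most $t(\epsilon-g)$. For $n\le N-5$,
\[
t_n\le t(\epsilon+2^{-n-3})\le\frac1{\ln2}\int_{2^{-n-4}}^{2^{-n-3}}t(\epsilon+s)\frac{ds}s.
\]
These intervals lie in $[g,1]$ and do not overlap. At most four ranks remain, so
\begin{equation}
\label{eq:V}
V(\epsilon,N)\le4\Psi_t(\epsilon,g).
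\end{equation}

Suppose that every phase $I\ge I_0$ satisfies the budget condition of Lemma~\ref{lem:phase}, for this $\epsilon$ and for some $N$ that may depend on $I$. By \eqref{eq:err}, phase $I_0+l$ is needed with probability at most $16^{-l}$. Therefore
\begin{equation}
\label{eq:geo}
E[T(\epsilon)]=O\Big(8^{I_0}\sum_{l\ge0}8^l16^{-l}\Big)=O(8^{I_0}).
\end{equation}
Part (a) follows by taking the least $I_0$ that satisfies the condition with $N=\lceil\log_2(1/g)\rceil$, and using \eqref{eq:V} and $\Lambda(N-h)\le3\Lambda(h-\log_2(1/g))$.

For part (b), define for each $N\ge2$
\[
\mathcal E_{I,N}=\{\epsilon\in(2^{-N},1/2]:\ 2K_0V(\epsilon,N)\le8^I\}.
\]
These sets are upward closed in $(0,1/2]$, so they are nested. They are empty for $N>8^I$, because $V\ge N$. Let $h_I$ be a value of $N$ for which $\mathcal E_{I,N}$ is largest.

If $8^I\ge8K_0\Psi_t(\epsilon,g)$, then \eqref{eq:V} shows that $\epsilon$ lies in one of these sets, and hence in $\mathcal E_{I,h_I}$. Since $\Lambda(0)=1$ and $t_{N-1}\le V$, Lemma~\ref{lem:phase} applies with $N=h_I$. Now \eqref{eq:geo} gives $E[T(\epsilon)]=O(\Psi_t(\epsilon,g))$ for every $g$.
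\end{proof}

Taking $g=\epsilon/2$ gives a simpler statement.

\begin{corollary}
\label{cor:simple}
Let $t$ be a profile of $A$ on $P$, and let $\epsilon\le1/2$. If $t$ is known, or if $\epsilon$ is known and all hints equal $\lceil\log_2\epsilon^{-1}\rceil$, then
\[
E[T(\epsilon)]=O\Big(t(\epsilon/2)+\int_\epsilon^1t(s)\frac{ds}s\Big).
\]
With all hints equal to 0, the bound increases by $O(t(\epsilon/2)\ln\ln\epsilon^{-1})$ as $\epsilon\to0$. In particular, if $t(s)=O(s^{-q})$ as $s\to0$ for some $q>0$, the two bounds are $O(\epsilon^{-q})$ and $O(\epsilon^{-q}\ln\ln\epsilon^{-1})$.
\end{corollary}

\subsection{Complexity lower bounds}

The lower bounds use a very simple problem. A point moves along a line at unit speed from 0 to the goal $(C^*,\infty)$, and cost is elapsed time. The first solution has cost 1. The planner is deterministic. On $P_c$ with $C^*<c<1$, it waits a prescribed time $\tau_c$ and returns the solution of cost exactly $c$. It never halts for $c\le C^*$, and it returns $y_0$ in one step for $c\ge1$. Only bounds in $[0,1)$ need to be considered.

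\begin{theorem}
\label{thm:lower}
Let $t:(0,\infty)\to\{1,2,\ldots\}$ be nonincreasing and let $0<\epsilon\le1/2$. For every black-box meta-planner, even one that knows $t$ and $\epsilon$, there are a problem and a deterministic planner with profile $t$ for which $E[T(\epsilon)]\ge\Psi_t(\epsilon)/40$.
\end{theorem}

\begin{proof}
Draw $Z$ uniformly from $[1/2,1)$ and put $C^*=Z-\epsilon$. Let $j(c)$ be the position of the first binary digit at which $c$ and $Z$ differ, and let $\theta_j=t(\epsilon+2^{1-j})$. The $\theta_j$ are nondecreasing and at most $t(\epsilon)$. Define
\[
\tau_c=\begin{cases}\theta_{j(c)},&Z<c<1,\\ t(c-C^*),&C^*<c\le Z.\end{cases}
\]
Since $|c-Z|\le2^{1-j(c)}$, this planner has profile $t$. Let $\bar T$ be the mean of $T=T(\epsilon)$ over $Z$ and the meta-planner's randomness. It suffices to show that $\Psi_t(\epsilon)\le38\bar T$, and we may assume $\bar T<\infty$. Some run with $c\le Z$ must finish, so $t(\epsilon)\le\bar T$.

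We first replace runs by queries. A \emph{query} $(c,b)$ costs $b$. It reports $\tau_c$ if $\tau_c\le b$, and a timeout otherwise. Simulate each run by queries with limits $1,2,4,\ldots$, each made when the run is about to exceed the previous limit. Up to time $T$, the queries cost at most $4T$ in total, and each has $b\le2T$. One of them is \emph{winning}, meaning that $c\le Z$ and $\tau_c\le b$.

Now consider a modified process in which every query with $c\le Z$ reports a timeout, and which stops just before its total cost would exceed $8\bar T$. The event $T\le2\bar T$ has probability at least $1/2$. On this event the modified process makes the same queries as the true one, up to and including the first winning query.

The first digit of $Z$ is known. After each query $(c,b)$ of the modified process, expose all digits $j$ of $Z$ with $j\le j(c)$ and $\theta_j\le b$. The exposed digits form a prefix and determine the answers. Conditional on the history, the other digits are independent and fair. A query exposes new digits at most until one disagrees with $c$, so it exposes at most two in expectation. Give digit $j$ the weight $\theta_j$. A query of cost $b$ then exposes expected new weight at most $2b$, and the whole process exposes expected new weight at most $16\bar T$.

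Call an integer $N\ge1$ \emph{coarse} if $2^{-N}\ge\epsilon$ or $t(\epsilon-2^{-N})>4\bar T$. The integer 1 is coarse. Let $N\ge5$ be coarse and suppose that $T\le2\bar T$. The first winning query has $t(\epsilon-(Z-c))\le4\bar T$, so $0\le Z-c<2^{-N}$. It also has $b\ge t(\epsilon)\ge\theta_j$ for every $j$.

With probability $7/8$, the number $Z$ is at least $2^{-N}$ above the nearest lower multiple of $2^{3-N}$. In that case $c$ and $Z$ share their first $N-3$ digits. These digits are thus exposed with probability at least $3/8$, and so
\[
\sum_{j=2}^{N-3}\theta_j\le\frac{128}3\bar T.
\]
This holds trivially for $N\le4$.

Since $\theta_j\ge1$, there is a largest coarse $N$. Then $g=2^{-N-1}$ satisfies $g<\epsilon$ and $t(\epsilon-g)\le4\bar T$. Splitting the integral at the powers of two gives
\[
\begin{split}
\Psi_t(\epsilon,g)&\le4\bar T+\ln2\sum_{j=2}^{N+2}\theta_j\\
&\le\Big(4+\big(\tfrac{128}3+5\big)\ln2\Big)\bar T\le38\bar T,
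\end{split}
\]
as required.
\end{proof}

For power laws, the extra factor in Corollary~\ref{cor:simple} is also necessary.

\begin{theorem}
\label{thm:adapt}
Fix a black-box meta-planner that is given neither the profile nor $\epsilon$. For Lebesgue-almost every $q>0$ there is $\kappa_q>0$ such that, for arbitrarily small values of $\epsilon$, some problem and planner with profile $\lceil s^{-q}\rceil$ have
\[
E[T(\epsilon)]\ge\kappa_q\,\epsilon^{-q}\ln\ln\epsilon^{-1}.
\]
\end{theorem}

\begin{proof}
Let $l\ge1$ and $k=4^l$. For $n\ge1$, instance $(k,n)$ has $C^*=1-2^{-n}$ and $\tau_c=2^k$ for $C^*<c<1$. Put $\epsilon_n=2^{-n-1}$. To reach suboptimality $\epsilon_n$, the meta-planner must finish a run with $c\in(1-2^{-n},1-2^{-n-1}]$. These intervals are disjoint.

Fix $k$ and the meta-planner's random choices. The only informative observation is whether a run halts at its $2^k$-th step, and at most $l$ such observations fit into $l2^k$ steps. As $n$ varies, they form a binary decision tree with fewer than $2^l$ internal nodes. The bound tested at a node lies in at most one of the intervals above. Averaging over the random choices,
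\[
\sum_n{\Pr}_{(k,n)}\big[T(\epsilon_n)\le l2^k\big]\le2^l.
\]
Call $n$ \emph{lucky} if $E[T(\epsilon_n)]\le l2^{k-1}$ on instance $(k,n)$. By Markov's inequality, at most $2^{l+1}$ values are lucky.

Fix an integer $Q\ge1$ and let $k\ge2Q$. For $0<q\le Q$, take $n=\lceil k/q\rceil\ge k/Q$. Instance $(k,n)$ has profile $\lceil s^{-q}\rceil$, because $(c-C^*)^{-q}\ge2^{nq}\ge2^k$. The exponents that give a particular $n$ have measure at most $k/(n(n-1))\le2Q^2/k$. Those that give a lucky $n$ therefore have measure at most $4Q^22^{-l}$.

By the Borel--Cantelli lemma, for almost every $q\le Q$ the value $n$ is unlucky for all large $l$. Finally, $\epsilon_n^{-q}\le2^{k+2q}$ and $\log_2\log_2\epsilon_n^{-1}=2l+O_q(1)$. This proves the bound, and $Q$ was arbitrary.
\end{proof}

\section{Implementations and Their Rates}

This section applies Theorem~\ref{thm:main} to EST and RRT. A step is one attempted extension of the tree.

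\subsection{Implementation using EST}

For idealized EST in an expansive space, Hauser and Zhou bound the expected running time by $O(v^{-1}\ln\ln v^{-1})$, where $v$ is the volume of the reachable part of the goal. Their rate $O(\epsilon^{-2}\ln\ln\epsilon^{-1})$ corresponds to taking this volume to be at least proportional to $c-C^*$. Under the same estimate, EST has a profile $t(s)=O(s^{-1}\ln\ln s^{-1})$ as $s\to0$. Corollary~\ref{cor:simple} then gives
\[
E[T(\epsilon)]=O(\epsilon^{-1}\ln\ln\epsilon^{-1})
\]
if the profile or $\epsilon$ is known, and $O(\epsilon^{-1}(\ln\ln\epsilon^{-1})^2)$ otherwise.

This estimate is a real restriction. Take $x'=1$, $x_I=0$, the goal $x>1/2$, and $L=1+|u|$ with $u\in[-1,1]^m$. A solution of cost at most $C^*+\epsilon$ must use a control with $|u|\le2\epsilon$. Any planner that draws its controls uniformly therefore needs $\Omega(\epsilon^{-m})$ draws in expectation, so a general rate for such planners must depend on dimension.

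\subsection{Implementation using RRT}

We make the following assumptions.

\textbf{System.} The state space $X\subset\mathbb R^d$ is compact, with positive volume. The control set $U$ does not depend on the state. The map $\hat D$ is bounded and Lipschitz on $\mathbb R^d\times U$, and $\Phi$ is Lipschitz.

\textbf{Control sampler.} There are $\kappa>0$ and $m\ge0$ such that, for all $u\in U$ and $0<r\le1$, a sampled control lies within $r$ of $u$ with probability at least $\kappa r^m$. This covers uniform sampling from a convex body in $\mathbb R^m$, and from a finite set with $m=0$.

\textbf{Planner.} An iteration of RRT on $P_c$ independently draws a uniform point of $X\times[0,c_{\max}]$, where $c\le c_{\max}\le1$, a control, and a uniform duration in $[0,T_p]$. It propagates from the vertex nearest to the point in Euclidean distance, and keeps the edge if its states remain in $F$.

A solution has \emph{clearance} $\delta$ if the ball of radius $\delta$ around each of its states lies in $F$, and the ball around its last state lies in $G$.

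\begin{theorem}
\label{thm:rrt}
Under these assumptions, suppose that some solution with a measurable control has duration at most $S_0$, clearance $\delta>0$, and cost at most $c-\delta$. Starting from any tree that contains the root, RRT has a vertex in $G_c$ after
\[
K'\delta^{-(3d/2+m+4)}
\]
iterations with probability at least $1/2$. The constant $K'$ does not depend on $\delta$, $c$, $c_{\max}$, $F$, $G$, or the initial tree.
\end{theorem}

The proof uses a theorem of B\'ar\'any and Grinberg~\cite{BG}. If $C_1,C_2,\ldots$ are subsets of the unit ball of a norm on $\mathbb R^k$, each containing 0 in its convex hull, then one can choose $c_i\in C_i$ so that all partial sums of the $c_i$ have norm at most $2k$.

\begin{proof}
Put $\gamma=\beta\delta$ and $\eta=\beta'\gamma^{3/2}$. We will choose a large constant $\rho\ge2$ and a small constant $\beta'\le1$, and afterwards a small constant $\beta\le\min(1,T_p/2)$. The constants implicit in $O(\cdot)$ do not depend on these three. Note that $\delta\le1$ and $\eta\le\gamma$. For the analysis, let RRT continue after it reaches the goal.

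\emph{Reference polygon.}
Let $z(\cdot)$ be the given solution in state-cost space, with control $u(\cdot)$ and duration $S$. Put $H=\lfloor S/\gamma\rfloor$ and $z_i=z(i\gamma)$. The average $\bar f_i$ of $\hat D(z_i,u(s))$ over $s\in[i\gamma,(i+1)\gamma]$ lies in the convex hull of $\hat D(z_i,U)$, and $z_{i+1}-z_i=\gamma\bar f_i+O(\gamma^2)$.

Apply the B\'ar\'any--Grinberg theorem to the sets $\hat D(z_i,U)-\bar f_i$. This gives controls $u_i$ such that, with $f_i=\hat D(z_i,u_i)$, the partial sums of $f_i-\bar f_i$ are $O(1)$. The points $w_i=z_0+\gamma\sum_{l<i}f_l$ therefore satisfy $|w_i-z_i|=O(\gamma)$. Their cost coordinates are nonnegative.

\emph{Random guide.}
We construct tree vertices $v_i$ and guide points
\[
\tilde z_i=w_i+2\gamma\mathbf e+\xi_i,
\]
where $\mathbf e$ is the unit vector of the cost axis. Initially $v_0$ is the root and $\xi_0=0$. Write $e_i=v_i-\tilde z_i$. If $|\xi_i|>\gamma$ or $|e_i|>\rho\gamma$ for some $i\le H$, the construction \emph{aborts}, and $\xi$ and $e$ are held constant from then on.

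Otherwise, for $i<H$, stage $i$ waits for the first iteration in which all of the following hold:
\begin{itemize}
\item the sampled point is $\tilde z_i+\zeta_i$ with $|\zeta_i|\le\eta$;
\item the duration is $\gamma+\chi_i$ with $|\chi_i|\le\eta$;
\item the control is within $\gamma$ of $u_i$.
\end{itemize}
Let $v_{i+1}$ be the endpoint of that extension, and put $\xi_{i+1}=\xi_i+\zeta_i+\chi_if_i$. Equivalently,
\[
\tilde z_{i+1}=\tilde z_i+\zeta_i+(\gamma+\chi_i)f_i.
\]

The ball of radius $\eta$ around $\tilde z_i$ is within $O(\gamma)$ of $z_i$, and its cost coordinates are nonnegative. For small $\beta$ it therefore lies in $X\times[0,c]$. The allowed durations lie in $[0,T_p]$. So, conditional on the history before the stage, $\zeta_i$ and $\chi_i$ are uniform and have mean zero. Thus $\xi_i$ is a martingale with increments $O(\eta)$, and
\begin{equation}
\label{eq:xi}
E|\xi_H|^2=O(H\eta^2)=O(\beta'^2\gamma^2).
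\end{equation}

\emph{Tracking error.}
Let $R=|e_i-\zeta_i|\le(\rho+1)\gamma$ be the distance from $v_i$ to the sampled point. The vertex selected by RRT is at most this far from that point, whatever other vertices the tree contains. The whole extension therefore stays within $R+O(\gamma)$ of $z_i$. If $\beta$ is small in terms of $\rho$, the edge is collision-free and $v_{i+1}$ is added to the tree.

Along the edge, the velocity differs from $f_i$ by $O(R+\gamma)$. Hence $|e_{i+1}|\le R+O(\gamma)(R+\gamma)$. Squaring and using $2R\gamma^2\le\gamma R^2+\gamma^3$ gives
\[
|e_{i+1}|^2\le(1+O(\gamma))R^2+O(\gamma^3).
\]
Since $\zeta_i$ has mean zero, the conditional mean of $R^2$ is at most $|e_i|^2+\eta^2$. It follows that
\[
E|e_{i+1}|^2\le(1+O(\gamma))E|e_i|^2+O(\gamma^3).
\]
With $|e_0|=2\gamma$ and $H\gamma\le S_0$, this yields $E|e_H|^2=O(\gamma^2)$.

\emph{Success probability.}
By this bound, \eqref{eq:xi}, and Markov's inequality, the construction aborts with probability $O(\rho^{-2}+\beta'^2)$. Choose $\rho$ and $\beta'$ to make this at most $1/4$. If it does not abort, then $|v_H-z(S)|=O(\rho\gamma)$. For small $\beta$, the clearance and the Lipschitz continuity of $\Phi$ then give $v_H\in G_c$.

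Each iteration ends the current stage with probability $\Omega(\eta^{d+2}\gamma^m)$. The expected length of the construction is therefore $O(\gamma^{-1-m}\eta^{-d-2})$, which is a constant times $\delta^{-(3d/2+m+4)}$. With probability at least $3/4$, the length is at most four times this bound. Both events hold with probability at least $1/2$.
\end{proof}

\begin{corollary}
\label{cor:rrt}
Under the same assumptions, suppose that there are $a\in(0,1/2]$ and $\alpha\ge1$ such that, for every $s\in(0,1]$, some solution has duration at most $S_0$, cost at most $C^*+s/2$, and clearance $as^\alpha$. Put $q=\alpha(3d/2+m+4)$. Then RRT has a profile $t(s)=O(s^{-q})$ as $s\to0$, and the following hold.
\begin{enumerate}
\item[(a)] SAO-RRT has $E[T(\epsilon)]=O(\epsilon^{-q})$ if $t$ or $\epsilon$ is known, and $O(\epsilon^{-q}\ln\ln\epsilon^{-1})$ otherwise.
\item[(b)] Let $C^*+\epsilon\le1$. After $k$ iterations, single-tree AO-RRT~\cite{Refined}, with $c_{\max}=1$ and no pruning, has found a solution of cost at most $C^*+\epsilon$ with probability at least $1-2^{-\lfloor k/t(\epsilon)\rfloor}$.
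\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:rrt}, with $c=C^*+s$ and $\delta=as^\alpha\le s/2$, gives the profile. Part (a) follows from Corollary~\ref{cor:simple}. For part (b), apply Theorem~\ref{thm:rrt} to each successive block of $t(\epsilon)$ iterations, starting from the tree built by the earlier blocks.
\end{proof}

\section{Conclusion}

A bound on the running time of a feasible planner in state-cost space is enough to obtain a convergence rate, with no assumption on the quality of the paths it returns. For every known profile, the best worst-case time of a black-box meta-planner is $\Psi_t(\epsilon)$, up to a universal constant. For power laws this has the order of the bound for a single call. Knowing neither the profile nor the accuracy costs at most a further factor $\ln\ln\epsilon^{-1}$, and for almost every exponent that factor is needed.

Several questions remain open. The constants in SAO-$x$ are large, and we have not evaluated it experimentally. The lower bounds do not apply to methods that inspect trajectories or share trees between calls. Finally, we do not claim that the exponent $3d/2+m+4$ for RRT is sharp. Any better profile for RRT would carry over to optimal planning through Theorem~\ref{thm:main}.

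\end{document}
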